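# Limits of Fixpoint Approximation for Strategic Abilities under Imperfect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding what an agent can enforce under imperfect information is intractable. Jamroga, Knapik and Kurpiewski proposed to bracket the answer between two fixpoint formulae. For one agent in a game of $h$ rounds, their lower bound asks for a memoryless strategy that wins even if the state *slips* to an indistinguishable one in every round. Their upper bound allows a *lucky guess* in every round.

In this paper, we determine how far these two allowances can be cut. For fixed $h,j,k$, we look for a test that accepts whenever a memoryless strategy survives $k$ slips, and only when some memoryless strategy wins with $j$ lucky guesses. The alternating epistemic $\mu$-calculus provides such a test exactly when $j+k\ge h$. Unless P = NP, polynomial-time algorithms provide one exactly when $j+k\ge h-1$, so they gain a single round. This remains true with three actions and information sets of size two; with two actions, the gain is two rounds. The same limits hold unconditionally for fixed-point logic with counting.

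Finally, we let the certified strategy use memory. For $j<h$ and $w=\lfloor (h-j-1)/(k+1)\rfloor$, a polynomial-time test on $n$-state models can do with $n^w$ memory states. For $w\ge1$ and unrestricted action sets, doing with $n^{w-\varepsilon}$ is NP-hard.

## 1. Introduction

Much is known about the cost of verifying strategic ability exactly when agents have imperfect information. One-player games with imperfect recall are NP-hard [16]. Model checking the logic $\mathrm{ATL_{ir}}$ is $\Delta_2^{\mathrm P}$-complete [12, 23], and remains hard for agents who observe almost everything [13]. Values of memoryless play are hard to approximate [2]. Moreover, epistemic $\mu$-calculi fail to express the strategic modalities [3, 6].

Jamroga, Knapik and Kurpiewski [14] therefore replaced a specification by a lower and an upper approximation, both computable in linear time for a single agent. The two often agreed in experiments, and the method was developed further in [15, 18]. They also asked when their lower bound is tight, gave a necessary condition, and raised the question of approximating perfect recall. The negative results above show that no tractable approximation is exact. They leave open whether one could be much better than those of [14].

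In this paper, we answer that question for one agent in games of finite horizon $h$. We begin by placing both approximations on a common scale. The lower bound of [14] asks a strategy to survive $h$ *slips* within information sets, the necessary condition asks for one, and $\mathrm{ATL_{ir}}$ asks for none. On the other side, the upper bound grants $h$ *lucky guesses*. We show that no formula of the alternating epistemic $\mu$-calculus improves on either number. Then we show that polynomial-time algorithms improve on them by exactly one, unless P = NP. This is a special case of a tight trade-off between slips, lucky guesses and the memory of the certified strategy (Theorems 7 and 10). Finally, we settle the case of few actions and obtain unconditional lower bounds (Theorems 13 and 14).

Counting the disturbances that a strategy survives is an idea of Dallal, Neider and Tabuada [4]. Under perfect information, optimal resilience can be computed with polynomial overhead [21]; that paper also suggests studying helpful disturbances. Kun and Reyzin [17] asked how resilient an instance of satisfiability or colouring can be while staying hard. Bounded recall was used to approximate perfect recall in [1]. To our knowledge, the thresholds below are new.

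## 2. Approximating Strategic Ability

This section fixes the models, recalls the two approximations, and states the results on colouring that we use.

### 2.1 Models and Strategies

We use finite concurrent epistemic game structures [14] with two agents: $a$ and a perfectly informed opponent. The set of states is $St$. The classes $[q]$ of the indistinguishability relation $\sim_a$ are called *information sets*, and $a$ has the same actions throughout each of them.

We write $succ(q,\alpha)$ for the nonempty set of states that can follow when $a$ plays $\alpha$ at $q$, and $succ(B,\alpha)$ for its union over $q\in B$. Any choice of such sets can be realized by giving the opponent $|St|$ actions. Since $a$ must win on all paths, we may speak as if the opponent chose the successor knowing her strategy and her action.

A model has *horizon $h$* if it consists of layers $L_0=\{q_0\},L_1,\dots,L_h$, some possibly empty, and two absorbing states $\top,\bot$, such that:

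- transitions from $L_\ell$ lead to $L_{\ell+1}\cup\{\top,\bot\}$, where $L_{h+1}=\emptyset$;
- $q_0,\top,\bot$ are singleton information sets in which $a$ has one action;
- every other information set lies within one layer;
- proposition $\mathsf{win}$ holds only at $\top$.

The move from $L_\ell$ is *round $\ell$*. Round 0 belongs to the opponent, like the deal in a card game.

A *strategy with $b$ memory states* has an initial memory state and two functions, $act$ and $upd$. In each round $\ell\ge1$, given memory $m$ and the current information set $C$, it prescribes the action $act(m,C)$ and changes the memory to $upd(m,C)$. For $b=1$ we get the memoryless uniform strategies of $\mathrm{ATL_{ir}}$.

Our specification is $\varphi=\langle\!\langle a\rangle\!\rangle_{\mathrm{ir}}\mathrm F\,\mathsf{win}$, evaluated at $q_0$. It says that some memoryless strategy reaches $\top$ on all paths.

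### 2.2 The Fixpoint Bounds

Formula $K_a\psi$ holds at $q$ if $\psi$ holds throughout $[q]$. Formula $\langle a\rangle\psi$ holds if $\psi$ holds throughout $succ([q],\alpha)$ for some $\alpha$. The *steadfast* variant $\langle a\rangle^\bullet\psi$ holds if repeating some action from anywhere in $[q]$ surely reaches $\psi$, with all earlier states in $[q]$. The modality $\langle\!\langle a\rangle\!\rangle_{\mathrm{Ir}}$ expresses ability under perfect information. The approximations of [14] are

$$tr(\varphi)=\mu Z.(K_a\mathsf{win}\vee\langle a\rangle^\bullet Z),\qquad TR(\varphi)=K_a\langle\!\langle a\rangle\!\rangle_{\mathrm{Ir}}\mathrm F\,\mathsf{win},$$

and they satisfy $tr(\varphi)\Rightarrow\varphi\Rightarrow TR(\varphi)$.

By $\mathrm{AE}\mu\mathrm C$ we mean the alternating epistemic $\mu$-calculus [3], with arbitrary alternation of fixpoints, extended with the steadfast and perfect information modalities.

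### 2.3 Colouring

Let $\chi(G)$ and $\chi_f(G)$ be the chromatic and fractional chromatic numbers of a graph $G$ with $N$ vertices. By linear programming duality, some probability distribution on the vertices gives every independent set probability at most $1/\chi_f(G)$.

**Proposition 1** (known results).

1. [20] $\chi(G)\le(1+\ln N)\,\chi_f(G)$.
2. [25] For every $\delta>0$, it is NP-hard to distinguish $\chi(G)\le N^\delta$ from $\chi(G)\ge N^{1-\delta}$.
3. [7] For every constant $c\ge2$, it is NP-hard to distinguish 2-colourable 3-uniform hypergraphs from those that are not $c$-colourable. Here a colouring must leave no hyperedge monochromatic.
4. [5] For every constant $c\ge3$, no sentence of fixed-point logic with counting (FPC) is true in all 3-colourable graphs and false in all graphs that are not $c$-colourable.

## 3. A Scale between the Bounds

The lower bound handicaps the agent in every round, and the upper bound helps her in every round. We now count the rounds in which this happens.

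### 3.1 Slips and Lucky Guesses

A *slip* replaces the current state by an indistinguishable one, just before $a$ acts. A *lucky guess* replaces the prescribed action by another, chosen with full knowledge of the play so far. It does not affect the memory update.

**Definition 2.** A model satisfies:

- $\mathsf{Rob}(k)$ if some memoryless strategy reaches $\top$ in all plays with at most $k$ slips;
- $\mathsf{Luck}(j,b)$ if, for some strategy with at most $b$ memory states, $a$ can force $\top$ using at most $j$ lucky guesses per play (there are no slips).

A *$(k,j,b)$-test* accepts every model that satisfies $\mathsf{Rob}(k)$, and accepts only models that satisfy $\mathsf{Luck}(j,b)$.

Both $\mathsf{Rob}(0)$ and $\mathsf{Luck}(0,1)$ are equivalent to $\varphi$. Thus a $(k,0,1)$-test is a lower bound for $\varphi$, and a $(0,j,1)$-test is an upper bound. Smaller parameters give stronger guarantees. The necessary condition for tightness in [14, Section 4.2] asks, when $\varphi$ holds, for a strategy that wins from every information set it visits. This is $\mathsf{Rob}(1)$.

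**Example 3.** In model $M_{bit}$, the opponent hides a fresh bit in each round and $a$ names a bit. A correct answer is a *hit* and a wrong one is a *miss*. A state $(i,s,\beta)$ shows the numbers $i\le k$ of misses and $s\le j$ of hits, and hides the bit $\beta$. Hit number $j+1$ leads to $\top$ and miss number $k+1$ leads to $\bot$, so the horizon is $j+k+1$. The opponent can always hide the bit that the strategy will not name. Every hit then costs a lucky guess, so $\mathsf{Luck}(j,b)$ fails for every $b$.

Model $M'_{bit}$ has states $(i,s,\beta,z)$, with an extra visible bit $z$. Transitions are as in $M_{bit}$: they ignore the current $z$ and set the new $z$ equal to the new $\beta$. Naming $z$ misses only in a round with a slip, so $M'_{bit}$ satisfies $\mathsf{Rob}(k)$.

### 3.2 Locating the Fixpoint Bounds

Let $Q_k$ be the set of states satisfying $\langle a\rangle^k\langle\!\langle a\rangle\!\rangle_{\mathrm{Ir}}\mathrm F\,\mathsf{win}$, where $\langle a\rangle$ is repeated $k$ times. It contains $\top$ and not $\bot$.

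Given a memoryless strategy $\sigma$, call a state *$i$-reachable* if it appears in a play of $\sigma$ with at most $i$ slips. If $q$ is $i$-reachable, then so are its successors under $\sigma$, and all of $[q]$ is $(i+1)$-reachable.

**Lemma 4.** Let $r\ge0$ and $r+j+k\ge h$. On models of horizon $h$, the following is a $(k,j,1)$-test: accept iff some memoryless strategy guarantees that the play is in $Q_k$ after round $r$.

*Proof.* Let $\sigma$ survive $k$ slips. It wins from every $k$-reachable state, so these states are in $Q_0$. By induction on $i$, every $(k-i)$-reachable state is in $Q_i$, as witnessed by the action of $\sigma$. Hence all 0-reachable states are in $Q_k$, and the test accepts.

Conversely, suppose the test accepts. Keep the given strategy on layers up to $r$. For $1\le i\le k$, on each information set of layer $r+i$ that is contained in $Q_{k+1-i}$, choose an action leading into $Q_{k-i}$. After round $r+k$ the play is in $Q_0$. At most $j$ rounds remain, and lucky guesses win them. ∎

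**Proposition 5.** On models of horizon $h$, formula $tr(\varphi)$ is equivalent to $\mathsf{Rob}(h)$, and $TR(\varphi)$ is equivalent to $\mathsf{Luck}(h,1)$.

*Proof.* Only the loops at $\top$ and $\bot$ stay within an information set. So $\langle a\rangle^\bullet Z$ is equivalent to $Z\vee\langle a\rangle Z$ when $Z$ is a union of information sets. Hence $tr(\varphi)$ defines the same set $W$ as $\mu Z.(\mathsf{win}\vee\langle a\rangle Z)$.

The set $W$ is a union of information sets and omits $\bot$. Each of these information sets has an action that keeps the play in $W$. If $q_0\in W$, these actions survive any number of slips. Conversely, Lemma 4 with $r=0$ shows that $\mathsf{Rob}(h)$ implies $q_0\in Q_{h+1}$. Since $h+1$ steps always end in $\top$ or $\bot$, this means that $\langle a\rangle^{h+1}\mathsf{win}$ holds at $q_0$, so $q_0\in W$.

For the second claim, a lucky guess in every round amounts to perfect information. ∎

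### 3.3 Trying Other Fixpoint Formulae

The obvious way to improve the bounds is to write a better formula. On our scale, this gains nothing. The argument is of the bisimulation kind used for inexpressibility in [6].

**Proposition 6.** Let $b\ge1$. Some formula of $\mathrm{AE}\mu\mathrm C$ defines a $(k,j,b)$-test on models of horizon $h$ iff $j+k\ge h$.

*Proof.* If $j+k\ge h$, Lemma 4 with $r=0$ gives the formula $\langle a\rangle^{k+1}\langle\!\langle a\rangle\!\rangle_{\mathrm{Ir}}\mathrm F\,\mathsf{win}$.

Otherwise both models of Example 3 have horizon $h$, and a test must tell them apart. Consider the map $M'_{bit}\to M_{bit}$ that deletes $z$. It preserves $\mathsf{win}$, commutes with every joint action, and maps each information set bijectively onto an information set. In both models, only the loops at $\top$ and $\bot$ stay within an information set.

Hence the knowledge, next-step and steadfast modalities commute with taking preimages. So do Boolean connectives and, by induction on their approximants, fixpoints. The latter include the perfect information modalities. Every formula therefore has the same value at the two initial states. ∎

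## 4. How Much Can Polynomial Time Gain?

We now allow arbitrary algorithms. Throughout this section, $0\le j<h$, $k\ge0$, and

$$w=\left\lfloor\frac{h-j-1}{k+1}\right\rfloor .$$

### 4.1 Forgetting in Blocks

The algorithm is the usual construction of knowledge sets [22], except that the agent forgets her past up to $k$ times. Each time costs one slip.

**Theorem 7.** There is a $(k,j,|St|^w)$-test for models $M$ of horizon $h$ that runs in time $|M|^{O(w+1)}$. When it accepts, it outputs a strategy witnessing $\mathsf{Luck}(j,|St|^w)$.

*Proof.* Let $h'=h-j$, so that $h'\le(k+1)(w+1)$. Cut rounds $1,\dots,h'$ into at most $k+1$ blocks, each of at most $w+1$ consecutive rounds.

A *belief* is a nonempty subset of an information set in layers $0,\dots,h'$. Let $B$ be a belief in layer $\ell<h'$. It has one *$\alpha$-child* for each information set $C\subseteq L_{\ell+1}$ that meets $succ(B,\alpha)$. The child is all of $C$ if round $\ell+1$ starts a block other than the first, and is $C\cap succ(B,\alpha)$ otherwise.

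A belief $B$ in layer $h'$ is *good* if $succ(B,\alpha)\subseteq Q_0$ for some $\alpha$. An earlier belief is good if, for some $\alpha$, we have $\bot\notin succ(B,\alpha)$ and all $\alpha$-children are good. The test accepts iff $\{q_0\}$ is good. Every belief that arises is determined by at most $w+1$ information sets and $w$ actions, so dynamic programming gives the time bound.

Suppose $\sigma$ survives $k$ slips, and follow its actions from $\{q_0\}$. The beliefs met in the $i$th block consist of $(i-1)$-reachable states. Their successors under $\sigma$ lie in $Q_0$, so by backward induction all these beliefs are good, and so is $\{q_0\}$.

Conversely, suppose the test accepts, and fix a witnessing action for each good belief. Under these actions the current belief contains the true state. It is determined by the current information set and the at most $w$ earlier ones of the same block. These fit in $w$ registers, giving at most $|St|^w$ memory states. No clock is needed, since the information set reveals the round. After round $h'$ the play is in $Q_0$, and $j$ lucky guesses finish it. ∎

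### 4.2 A Game That Forces the Agent to Remember

We now show that the exponent $w$ is optimal. The link between memory and colouring goes back to Witsenhausen [24], and the use of products to amplify chromatic gaps is also classical [9, 19]. The difficulty here is to preserve the gap through $k+1$ attempts and $j$ lucky guesses without spending a single extra round.

Assume $w\ge1$. Let $G=(V,E)$ have $N$ vertices, none isolated, and let $c,t$ be positive integers. A *token* is a pair in $V\times\{1,\dots,c\}$. A tuple $x\in V^t$ and a colouring $f\in\{1,\dots,c\}^t$ of its positions give the set of tokens

$$S(x,f)=\{(x_1,f_1),\dots,(x_t,f_t)\}.$$

In the model $M(G,c,t)$, the agent colours tuples while the opponent secretly records some of her tokens. Later she is shown an edge and a colour, and must say which endpoint was recorded.

**States.** A state other than $q_0,\top,\bot$ shows a miss counter $i\le k$, a hit counter $s\le j$, and a tuple $x\in V^t$. It hides a list of $j+1-s$ tokens. There are two kinds of states.

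- A *plain* state also shows a number $p\in\{1,\dots,w\}$. The value $p=1$ is used only in round 1, where $i=s=0$ and there is no list yet.
- A *query* state also shows an edge $e$ and a colour $\gamma$. The head of its list is $(v,\gamma)$ for some $v\in e$.

Two states are indistinguishable iff they show the same data.

**Moves.** In every round from round 1 on, $a$ chooses a colouring $f$ of $x$. In a query state her action also names an endpoint of $e$. The opponent always chooses the next tuple freely. If the next state is a query, he also chooses any edge containing the vertex at the head of the list. The remaining rules are as follows.

1. Round 1 *opens a phase* with counters $(0,0)$.
2. When a round opens a phase, the opponent writes a new list with entries from $S(x,f)$, repetitions allowed. Plain states with $p=2,\dots,w$ follow. In each of them he either keeps the list or rewrites it with entries from the current $S(x,f)$. Then comes a query.
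3. In a query, naming the vertex at the head of the list is a *hit*. If $s=j$, it leads to $\top$. Otherwise $s$ increases, the head is deleted, and another query follows.
4. Naming the other endpoint is a *miss*. If $i=k$, it leads to $\bot$. Otherwise this same round opens a phase with counters $(i+1,s)$.

Plain states lie in layer $iw+s+p$, and query states in layer $(i+1)w+s+1$. As $(k+1)w+j+1\le h$, the model has horizon $h$. Its size satisfies

$$|St|\le (k+1)(j+1)(w+N)\,N^t(Nc)^{j+1}+3. \tag{1}$$

**Lemma 8.** If $\chi(G)\le c$, then $M(G,c,t)$ satisfies $\mathsf{Rob}(k)$.

*Proof.* Fix a proper colouring $g$. Let $a$ colour every tuple by $g$, and answer $(e,\gamma)$ with the endpoint of colour $\gamma$ whenever there is one.

Opening a phase produces a list of tokens of the form $(v,g(v))$. The list keeps this form until the next slip, and while it does, every query is a hit. So each miss needs a slip after the round that opened the latest phase, and no later than the round of the miss. These intervals are disjoint for different misses. Reaching $\bot$ therefore takes $k+1$ slips. ∎

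**Lemma 9.** If $M(G,c,t)$ satisfies $\mathsf{Luck}(j,b)$, then

$$b\ \ge\ \left(\frac{(\chi_f(G)/c)^t}{(Nc+1)^j}\right)^{w}.$$

*Proof.* Put $\rho=(c/\chi_f(G))^t$ and $\eta=(Nc+1)^j\rho$. Fix a strategy with at most $b$ memory states, where $b\eta^w<1$. We show that it does not win with $j$ lucky guesses. Probabilities refer to tuples whose entries are drawn independently from the distribution of Section 2.3.

A *position* $(q,m)$ consists of a state and the memory held on entering it. Call it *winning* if $a$ can force $\top$ from it with $j-s$ lucky guesses, where $s$ is the hit counter of $q$. Positions at $\top$ are winning and those at $\bot$ are not. A winning action in a winning position has two properties:

- if it is not a hit, then all resulting positions are winning;
- if it is a hit but not the prescribed action, then it uses up a lucky guess, so $s<j$ and all resulting positions are winning.

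A set $S$ of tokens is *$(i,s,m)$-safe* if $(q,m)$ is winning for every query state $q$ with counters $(i,s)$ whose list has all entries in $S$. Let

$$X(i,s,m)=\{x\in V^t : S(x,f)\text{ is }(i,s,m)\text{-safe for some }f\}.$$

A tuple $y$ is *fatal for $(i,s)$* if, for all $f$ and $m$, opening a phase with counters $(i,s)$ from $S(y,f)$ can lead to a next state $q$ such that $(q,m)$ is not winning.

We prove two claims by downward induction on $i+s$:

**(A)** $\Pr[X(i,s,m)]\le(Nc+1)^{j-s}\rho$ for every $m$.

**(B)** Some tuple is fatal for $(i,s)$.

*Proof of (A).* If $i<k$, let $y$ be fatal for $(i+1,s)$; it exists by induction. If $i=k$, let $y$ be arbitrary. In either case, no miss is a winning action in a query with counters $(i,s)$ that shows $y$.

Fix $m$. Call a token $\tau=(v,\gamma)$ *exposed* if, for some edge $e\ni v$, the strategy with memory $m$ names the other endpoint when shown $(i,s,y,e,\gamma)$. Fix one such edge $e_\tau$, and let $m_\tau$ be the memory after this observation.

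For every edge and colour, the endpoint that is not named gives an exposed token. So the vertices of unexposed tokens of any one colour form an independent set. Hence the tuples that have a colouring with no exposed token have total probability at most $\rho$.

Now let $S$ be $(i,s,m)$-safe and contain an exposed token $\tau=(v,\gamma)$. Take any list $\lambda$ of $j-s$ tokens from $S$. The query that shows $(i,s,y,e_\tau,\gamma)$ and hides the list $\tau\lambda$ is winning with memory $m$. A winning action must be a hit, whereas the prescribed action is a miss. Thus $s<j$, and every query with counters $(i,s+1)$ and list $\lambda$ is winning with memory $m_\tau$. Since $\lambda$ was arbitrary, $S$ is $(i,s+1,m_\tau)$-safe.

For $s=j$, this shows that safe sets contain no exposed tokens, which gives (A). For $s<j$, we sum over the at most $Nc$ exposed tokens and use induction:

$$\Pr[X(i,s,m)]\le\rho+Nc\,(Nc+1)^{j-s-1}\rho\le(Nc+1)^{j-s}\rho .$$

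*Proof of (B).* Suppose no tuple is fatal for $(i,s)$, and take any $x^1,\dots,x^w\in V^t$. There are $f^1$ and $m^1$ such that opening the phase from $S(x^1,f^1)$ leads only to winning positions with memory $m^1$. Let $m$ be the memory obtained from $m^1$ by observing the plain states of this phase with tuples $x^2,\dots,x^w$. It depends neither on the hidden lists nor on the actions played.

We claim that $x^p\in X(i,s,m)$ for every $p$. Let the opponent show the tuples up to $x^p$ while $a$ plays winning actions, and let $f^p$ be her colouring of $x^p$. The opponent can now write any list over $S(x^p,f^p)$, keep it while showing $x^{p+1},\dots,x^w$, and move to any query with that list. The agent can keep the position winning throughout, and her memory on arrival is $m$. So $S(x^p,f^p)$ is $(i,s,m)$-safe, as claimed.

It follows that the sets $X(i,s,m)^w$, one for each memory state, cover $(V^t)^w$. By (A) we get $1\le b\eta^w$, a contradiction.

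This completes the induction. The opponent defeats the strategy by showing, in round 1, a tuple that is fatal for $(0,0)$. ∎

**Theorem 10.** Fix $h,j,k$ with $w\ge1$, and $\varepsilon>0$. Among models of horizon $h$, it is NP-hard to distinguish those that satisfy $\mathsf{Rob}(k)$ from those that violate $\mathsf{Luck}(j,|St|^{w-\varepsilon})$.

*Proof.* We may assume that $\varepsilon<1$ is rational. Let $\delta=\varepsilon/(6w)$, and choose a constant $t$ with

$$(w-\varepsilon/2)\,t-2jw>(w-\varepsilon)(t+2j+4).$$

Take an instance $G$ of Proposition 1(2). We may assume that $N$ is large and that $G$ has an edge. Joining the isolated vertices to one endpoint of that edge does not change $\chi(G)$. Put $c=\lfloor N^\delta\rfloor$ and build $M(G,c,t)$, which takes polynomial time. By (1), $|St|\le N^{t+2j+4}$.

If $\chi(G)\le N^\delta$, then Lemma 8 gives $\mathsf{Rob}(k)$. If $\chi(G)\ge N^{1-\delta}$, then Proposition 1(1) gives $\chi_f(G)/c\ge N^{1-3\delta}$. Since $Nc+1\le N^2$, Lemma 9 shows that $\mathsf{Luck}(j,b)$ requires

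$$b\ge N^{(w-\varepsilon/2)t-2jw}>|St|^{w-\varepsilon}. \qquad ∎$$

**Corollary 11.** Assume P ≠ NP and fix any $h,j,k$. A polynomial-time $(k,j,1)$-test for models of horizon $h$ exists iff $j+k\ge h-1$.

*Proof.* For $j+k\ge h$, use Proposition 6. For $j+k=h-1$ we have $w=0$, and Theorem 7 applies. Otherwise $w\ge1$, and Theorem 10 applies. ∎

Thus, for $h\ge2$ and unless P = NP, every polynomial-time lower bound for $\varphi$ rejects some model in which a memoryless strategy survives $h-2$ slips. Every polynomial-time upper bound accepts some model in which $h-2$ lucky guesses save no memoryless strategy.

## 5. Agents with Few Actions

The game of Section 4.2 gives the agent many actions. For constant memory, a different game needs only three actions and one hidden bit.

Let $G=(V,E)$ have no isolated vertices, and let $\mathcal T$ be a nonempty family of triples of vertices. In the model $M(G,\mathcal T)$, the opponent shows a triple in round 1, and $a$ puts a pebble on one of its vertices. All later rounds are queries. In a query, the opponent shows an edge containing the pebble, and the state hides which endpoint holds it. The agent names an endpoint and scores a hit or a miss. *The pebble then moves to the named vertex.* The counters $(i,s)$ are visible, hit number $j+1$ leads to $\top$, and miss number $k+1$ leads to $\bot$.

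This model has horizon $j+k+2$, at most three actions per state, and information sets of size at most two. Splitting the first choice into two fully observed rounds gives a variant with at most two actions and horizon $j+k+3$.

The next lemma applies to both variants. Its second part peels off independent sets, in the manner of the Gallai–Roy theorem [10].

**Lemma 12.**

1. If an independent set meets every triple, then $M(G,\mathcal T)$ satisfies $\mathsf{Rob}(k)$.
2. If $M(G,\mathcal T)$ satisfies $\mathsf{Luck}(j,b)$, then some union of $\kappa=b(j+1)(k+1)$ independent sets meets every triple.

*Proof.* **Case 1:** Let $I$ be the independent set, and let $a$ choose a vertex of $I$ whenever one is offered. A slip does not change the edge shown. By induction, the pebble is on $I$ after its placement and after every query, so the next edge has exactly one endpoint in $I$. Hence a miss occurs only in a round with a slip.

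**Case 2:** Fix a witnessing strategy. Put $D_{j+k+1}=V$. For $n=j+k,\dots,0$, let $D_n$ consist of the vertices $v\in D_{n+1}$ with the following property: for every memory state $m$ and all counters with $i+s=n$, there is a neighbour $u\in D_{n+1}$ of $v$ such that the strategy names $u$ on the edge $\{u,v\}$.

For fixed $(m,i,s)$, the vertices of $D_{n+1}$ that lack such a neighbour form an independent set, because the strategy names an endpoint of every edge. There are at most $\kappa$ choices of $(m,i,s)$ in all. So $V\setminus D_0$ is a union of $\kappa$ independent sets.

Suppose some triple lies within $D_0$, and let the opponent show it. When the pebble is on $v\in D_n$ after $n$ queries, he shows the edge $\{u,v\}$ that the definition provides for the current memory and counters. The prescribed answer is a miss. Both endpoints are in $D_{n+1}$, so he can continue whichever one is named. Every hit then costs a lucky guess, and $\top$ is not reached. This contradiction shows that $V\setminus D_0$ meets every triple. ∎

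**Theorem 13.** Fix $h,j,k$ and integers $b\ge1$, $d\ge2$, and let $r=h-j-k$. Consider models of horizon $h$ in which $a$ has at most $d$ actions per state.

1. If $r\le1$, or if $r=d=2$, there is a polynomial-time $(k,j,1)$-test.
2. In all other cases, it is NP-hard to distinguish models that satisfy $\mathsf{Rob}(k)$ from those that violate $\mathsf{Luck}(j,b)$. This holds even if all information sets have at most two states.

*Proof.* **Case 1:** For $r\le1$, use Proposition 6 or Theorem 7. For $r=d=2$, use Lemma 4. Introduce a Boolean variable for the action at each information set in layers 1 and 2. Each play that is outside $Q_k$ after round 2 forbids one combination of values of at most two variables. The test is therefore an instance of 2-SAT.

**Case 2:** Here $r\ge3$, or $r=2$ and $d\ge3$, so one of the two variants of $M(G,\mathcal T)$ belongs to the class. We reduce from Proposition 1(3) with $c=2^\kappa$, using the arc graph construction [11]. The vertices of $G$ are the ordered pairs of distinct hypergraph vertices, and $(x,y)$ is adjacent to every pair $(y,z)$. Each hyperedge $\{x,y,z\}$, ordered arbitrarily, contributes the triple $\{(x,y),(y,z),(z,x)\}$.

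Given a proper 2-colouring $g$, the pairs $(x,y)$ with $g(x)=0$ and $g(y)=1$ form an independent set that meets every triple. So $\mathsf{Rob}(k)$ holds.

Conversely, suppose $\mathsf{Luck}(j,b)$ holds, and take independent sets $I_1,\dots,I_\kappa$ from Lemma 12. Let $g_n(y)=1$ if $y$ is the second entry of a pair in $I_n$, and $g_n(y)=0$ otherwise. If $(x,y)\in I_n$, then $g_n(y)=1$, and $g_n(x)=0$ by independence. Hence $(g_1,\dots,g_\kappa)$ is a $2^\kappa$-colouring with no monochromatic hyperedge. ∎

For fixpoint methods, the assumption P ≠ NP can be dropped, even in a logic far stronger than the modal $\mu$-calculus. We view a model as a relational structure on its states and the actions of $a$. It has the relations $\sim_a$ and $\{(q,\alpha,q'):q'\in succ(q,\alpha)\}$, and the constants $q_0,\top,\bot$.

**Theorem 14.** In the cases of Theorem 13(2), no sentence of FPC defines a $(k,j,b)$-test on the models considered there.

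*Proof.* Given a graph $H$, let $G$ have vertex set $V(H)\times\{1,2,3\}$. Make each set $\{v\}\times\{1,2,3\}$ a triangle of $G$ and a triple of $\mathcal T$. Join $(u,\gamma)$ to $(v,\gamma)$ whenever $\{u,v\}$ is an edge of $H$.

A 3-colouring of $H$ gives an independent set that meets every triple. Conversely, suppose a union of independent sets $I_1,\dots,I_\kappa$ meets every triple. Colouring $v$ by a pair $(n,\gamma)$ with $(v,\gamma)\in I_n$ shows that $H$ is $3\kappa$-colourable. By Lemma 12, a test thus accepts $M(G,\mathcal T)$ if $\chi(H)\le3$, and rejects it if $\chi(H)>3\kappa$.

Each state and action of $M(G,\mathcal T)$ is a tuple of at most two vertices of $H$, with a tag from a fixed finite set. All relations of the model are first-order definable in $H$. Since FPC is closed under first-order interpretations [8], a defining sentence would contradict Proposition 1(4). ∎

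## 6. Discussion

**Other goals and coalitions.** In our models, reaching $\top$ is the same as always avoiding $\bot$, so the tests and their limits apply equally to safety goals. The hard instances also serve for larger coalitions: add members with a single action and the same indistinguishability relation as $a$.

**Long games.** The hardness does not depend on the horizon being short, because the bound in Lemma 9 does not involve $k$. Take $j=0$, $w=t=1$ and $k=N^D$ for a large constant $D$. By (1), the model has $O(kN^4)$ states, and its horizon is $h=k+2$. So, for every $\varepsilon>0$, distinguishing $\mathsf{Rob}(h-2)$ from $\neg\varphi$ is NP-hard even when $h\ge|St|^{1-\varepsilon}$.

**Approximating perfect recall.** Here much more can be gained. Take $j=0$ and $k\ge\varepsilon h$ for a fixed $\varepsilon>0$. Then $w<1/\varepsilon$, so the test of Theorem 7 runs in polynomial time even for unbounded horizons. It is a sound lower bound for ability with perfect recall, and it accepts whenever a memoryless strategy survives $k$ slips.

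## 7. Conclusions

Measured in slips and lucky guesses, the approximations of Jamroga, Knapik and Kurpiewski are close to the best possible for one agent in games of finite horizon. No formula of $\mathrm{AE}\mu\mathrm C$ improves their guarantees. Unless P = NP, polynomial-time algorithms improve them by exactly one round, or by two rounds if all choices are binary. Further progress must be paid for in memory, and for unrestricted action sets the exponent $\lfloor(h-j-1)/(k+1)\rfloor$ is optimal.

These are worst-case statements, and other bounds may well do better on particular families of models. We have not determined the memory exponent for a bounded number of actions, and our algorithms do not cover models with cycles.
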